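# Revival of high order correlations in the circular Dyson Brownian motion model with Poisson initial conditions

Claude

*Autonomous unpublished manuscript*

> The log-gas on a circle, at density $\rho$ and any fixed coupling $\beta>0$, is started from independent uniform positions. Forrester and Nagao computed its mean density at time $\tau$ when one or two initial positions are known. We ask how many initial positions act jointly when all are known. The variance of the conditional density is a sum of contributions from groups of $\ell$ particles. In the thermodynamic limit, with $\lambda=(2\pi\rho)^2\tau$ large, single particles contribute $2\rho^2/\lambda$. The contributions then become exponentially small, but revive near $\ell=\lambda$, where their total is asymptotically at least $2\rho^2\Gamma(1+2/\beta)^2\lambda^{-4/\beta}$. It follows that the conditional density is noise sensitive for $\beta>4$. At $\beta=2$, the only coupling for which we prove a matching upper bound, it is noise stable. The revival is traced to an explicit phase of the initial state, whose correlation with the density is evaluated asymptotically for all $\beta>0$.

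## 1 Introduction

In Dyson's circular Brownian motion model [1], $N$ particles move on a circle of circumference $L$, and their probability density function (p.d.f.) obeys

$$\frac{\partial p}{\partial\tau}=\sum_{j=1}^N\frac{\partial}{\partial x_j}\Big(\frac{\partial W}{\partial x_j}+\frac1\beta\frac{\partial}{\partial x_j}\Big)p,\qquad W=-\sum_{j<l}\log|e^{2\pi ix_l/L}-e^{2\pi ix_j/L}|.\tag{1.1}$$

We take the initial positions $x_j^{(0)}$ independent and uniform (Poisson initial conditions). For $\beta=1,2,4$ this models the spectrum of an integrable system as a chaotic perturbation is switched on. Here $\beta>0$ is arbitrary but fixed. The symbols $\lim$, $\overline{\lim}$, $\underline{\lim}$ refer to $N\to\infty$ with $\rho=N/L$ and $\tau$ fixed. The dimensionless time is

$$\lambda=(2\pi\rho)^2\tau .$$

Let $\hat\rho(x)$ be the mean density at time $\tau$, conditional on all the initial positions. Forrester and Nagao [2] studied

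$$\rho^T_{(n,1)}(x_1^{(0)},\dots,x_n^{(0)};x;\tau)=\frac{N!}{(N-n)!\,L^n}\Big(\big\langle\hat\rho(x)\,\big|\,x_1^{(0)},\dots,x_n^{(0)}\big\rangle-\rho\Big).\tag{1.2}$$

They evaluated it for $n=1$ and all $\beta$, and for $n=2$ when $0<\beta\le2$ or $\beta=4$. At late times one particle leaves a Lorentzian of half-width $\pi\rho\tau$, whatever $\beta$ is. In the cases they examined, two coincident particles leave twice this Lorentzian. This suggests that the initial particles eventually act additively, as in linearized hydrodynamics [3].

To ask whether they do, we use the Hoeffding decomposition [4]

$$\hat\rho(x)-\rho=\sum_{\emptyset\ne S\subset\{1,\dots,N\}}h_{|S|}\big((x^{(0)}_j)_{j\in S};x\big),$$

in which $h_\ell$ has mean zero in each initial position. Up to normalization, $h_\ell$ is the part of $\rho^T_{(\ell,1)}$ not accounted for by lower correlations. The terms are orthogonal, so

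$$\operatorname{Var}\hat\rho(x)=\sum_{\ell\ge1}V_\ell,\qquad V_\ell=\binom N\ell\langle h_\ell^2\rangle .$$

Additivity would mean that $V_1$ dominates this sum.

**Theorem 1.** *Let $\beta>0$. There is an absolute constant $C_0\ge1$ such that, for all $\ell\ge2$ and $\lambda>0$,*

$$\overline{\lim}\,V_\ell\le\frac{\rho^2}\lambda\Big(\frac{C_0\ell}\lambda\Big)^{\ell-1}.\tag{1.3}$$

*As $\lambda\to\infty$ we have $\lim V_1\sim2\rho^2/\lambda$, and*

$$\underline{\lim}\sum_{|\ell-\lambda|\le\lambda^{2/3}}V_\ell\ \ge\ (2+o(1))\,\rho^2\,\Gamma(1+2/\beta)^2\,\lambda^{-4/\beta}.\tag{1.4}$$

Thus orders near $\lambda/2C_0$ are exponentially small, while orders near $\lambda$ are at most algebraically small. For $\beta>4$ the latter outweigh all fixed orders.

This can be expressed as noise sensitivity [5]. Resample each initial position independently with probability $\epsilon$. Let $\mathcal C_\epsilon$ be the correlation coefficient between the old and new values of $\hat\rho(x)$.

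**Corollary.** *Let $\lambda\to\infty$ with $\epsilon\lambda\to\infty$. If $\beta>4$ then $\overline{\lim}\,\mathcal C_\epsilon\to0$. If $\beta=4$ then $\overline{\lim}\,\mathcal C_\epsilon\le4/(4+\pi)+o(1)$. If $\beta=2$ then $\lim\mathcal C_\epsilon=1-\epsilon+o(1)$.*

The high orders carry information on the particle positions modulo the mean spacing. Define the unit modulus statistic

$$U=\prod_{j=1}^N\frac{r-\bar z_j}{1-r\bar z_j},\qquad z_j=e^{2\pi ix_j^{(0)}/L},\quad r=e^{-2\pi^2\rho\tau/L}.\tag{1.5}$$

As $L\to\infty$ the $j$th factor tends to $e^{2\pi i\theta_j}$, where $\theta_j$ is the mass to the left of the origin of the Lorentzian centred at $x_j^{(0)}$. So $U$ records the fractional part of the counting function predicted by $\rho^T_{(1,1)}$.

**Theorem 2.** *For every $\beta>0$, as $\lambda\to\infty$ and uniformly in $x$,*

$$\lim\langle\hat\rho(x)\,U\rangle=-\frac{\rho\,\Gamma(1+2/\beta)}{\sqrt2\,\lambda^{2/\beta}}\Big(e^{-2\pi i\rho x-x^2/2\tau}+o(1)\Big).\tag{1.6}$$

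Much is known at $\beta=2$, where the model is determinantal. See [6] for the equal time correlation with Poisson initial conditions, [7] for mesoscopic fluctuations from independent points, and [8] for relaxation from a lattice. For $\beta\ge1$, mesoscopic fluctuations are treated in [9]. The idea that a linear statistic of the initial data locates individual particles comes from the homogenization theory of [10].

In equilibrium, the exponent $4/\beta$ and the constant $\Gamma(1+2/\beta)^2$ occur in the oscillating term of the pair correlation. This goes back to Haldane [11] and Forrester [12, Ch. 13], and Assiotis [13] has recently proved it for all $\beta>2$. That term overtakes the smooth one at $\beta=2$, whereas the two terms of Theorem 1 cross at $\beta=4$. We know of no earlier treatment of the orders $\ell\to\infty$, or of (1.6).

In Section 2 we evaluate (1.2) for all $n$ and $\beta$ and bound the low orders. In Section 3 we continue the result to negative $n$. This gives exact sum rules, which we invert to prove (1.4) and (1.6). Oscillating terms in equilibrium have been derived heuristically by a continuation of this kind, the replica method [14]. Here the inversion is justified by an a priori bound. Section 4 treats $\beta=2$, proves the Corollary and states what remains open.

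## 2 The correlations for general $n$

### 2.1 Formalism

We realize (1.1) by $dx_j=-\partial_jW\,d\tau+(2/\beta)^{1/2}dB_j$ on the convex set $x_1\le\dots\le x_N\le x_1+L$. For every $\beta>0$ and every starting point there is a unique strong solution, with drift integrable in time. The same holds on the line, with $W=-\sum_{j<l}\log|x_l-x_j|$ [15]. Since $W$ is convex, the Euclidean distance between two solutions driven by the same noise cannot increase.

By scaling lengths we may take $\tau=1$. We write

$$a=2\pi\rho=\lambda^{1/2},\qquad\alpha=2/\beta,\qquad k=2\pi q/L,\qquad\delta=(2\pi/L)^2 ,$$

and $C,c$ denote positive constants depending at most on $\beta$. The Fourier series of the conditional density is

$$\hat\rho(x)=\rho+\frac2L\operatorname{Re}\sum_{q\ge1}u_q\,e^{-ikx},\qquad u_q=\Big\langle\sum_je^{ikx_j(1)}\Big|\,x^{(0)}\Big\rangle.\tag{2.1}$$

The centre of mass is a Brownian motion independent of the relative positions. Hence $|u_q|\le Ne^{-k^2/\beta N}$, and the series converges.

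Put $D_j=z_j\partial/\partial z_j$. The generator of the process is

$$\mathcal A=-\delta\Big(\frac1\beta\sum_jD_j^2+\frac12\sum_{j<l}\frac{z_j+z_l}{z_j-z_l}(D_j-D_l)\Big).\tag{2.2}$$

It preserves the homogeneous symmetric polynomials of degree $q$. By Itô's formula, $u_q=e^{\mathcal A}\sum_jz_j^q$ is such a polynomial.

Let $v_{q,\ell}$ be the sum of those terms of $u_q$ which contain each of $z_1,\dots,z_\ell$ and no other variable. There are $\binom{q-1}{\ell-1}$ such monomials. Monomials are orthonormal in the initial state, so $h_\ell=(2/L)\operatorname{Re}\sum_qv_{q,\ell}e^{-ikx}$ and

$$V_\ell=\frac2L\sum_{q\ge1}S_\ell(k),\qquad S_\ell(k)=\frac1L\binom N\ell\langle|v_{q,\ell}|^2\rangle.\tag{2.3}$$

Here $\frac2L\sum_q$ is a Riemann sum for $\frac1\pi\int_0^\infty dk$.

### 2.2 Explicit formulas

As observed in [2], averaging a polynomial over $x_j^{(0)}$ amounts to putting $z_j=0$. At $z_N=0$ the term $(j,N)$ in (2.2) reduces to $D_j$, and $\sum_jD_j=q$ by homogeneity. Removing the variables one at a time gives

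$$u_q(z_1,\dots,z_n,0,\dots,0)=e^{-\pi k(N-n)/L}\,u_q^{(n)}(z_1,\dots,z_n),\tag{2.4}$$

where $u_q^{(n)}$ refers to $n$ particles alone on the same circle.

For fixed $n$, drive this system and the $n$-particle system $X_1,\dots,X_n$ on the line by the same noise. The pair forces differ by $O(1/L)$ at separations below $L/2$. By convexity the two solutions therefore stay within $O(1/L)$ of each other once $L$ is large. Since $|u_q^{(n)}|\le n$, dominated convergence in (2.1) gives, with $\tau$ restored,

$$\lim\rho^T_{(n,1)}=\rho^n\Big\langle\sum_{j=1}^n\frac{\rho\tau}{(x-X_j(\tau))^2+(\pi\rho\tau)^2}\Big\rangle,\qquad X_j(0)=x_j^{(0)}.\tag{2.5}$$

So for all $n$ and $\beta$ the unspecified particles act as convolution with a Cauchy law. (See [16] for the general link between that law and translation invariance.) In particular, at wave number $2\pi\rho$ the Fourier transform of (2.5) is at most $n\rho^ne^{-\lambda/2}$. The oscillation in (1.6) is therefore invisible at any fixed order.

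We will need only coincident initial points. Started from the origin, $X(t)$ has p.d.f. proportional to $\prod_je^{-\beta X_j^2/4t}\prod_{j<l}|X_l-X_j|^\beta$ [12]. For this Gaussian ensemble at $t=1$ define the real functions

$$\phi_n(k)=\Big\langle\sum_{j=1}^ne^{ikX_j}\Big\rangle,\qquad d_\ell(k)=\sum_{n=1}^\ell(-1)^{n-1}\binom\ell n\phi_n(k).\tag{2.6}$$

Inclusion–exclusion and (2.4) show that, as $2\pi q/L\to k>0$,

$$v_{q,\ell}(1,\dots,1)\to(-1)^{\ell-1}e^{-ak/2}d_\ell(k).\tag{2.7}$$

### 2.3 An a priori bound

The real and imaginary parts of $\sum_je^{ikx_j}$ have Lipschitz constant $k\sqrt N$. The flow is a contraction, so $\sum_j|\partial u_q/\partial x_j^{(0)}|^2\le2Nk^2$.

Average this inequality over the initial state. A monomial $\prod z_j^{q_j}$ containing $\ell$ variables receives the weight $\delta\sum q_j^2\ge k^2/\ell$. Combining this with the Cauchy–Schwarz inequality for the coefficients of $v_{q,\ell}$, we get, for $\ell\le q$,

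$$\frac1L\binom N\ell\binom{q-1}{\ell-1}^{-1}|v_{q,\ell}(1,\dots,1)|^2\ \le\ S_\ell(k)\ \le\ 2\rho\ell.\tag{2.8}$$

By (2.7) this becomes

$$\frac\rho\ell\Big(\frac ak\Big)^{\ell-1}e^{-ak}d_\ell(k)^2\ \le\ \underline{\lim}\,S_\ell(k)\ \le\ 2\rho\ell.\tag{2.9}$$

Now $d_\ell(k)$ does not depend on the density, so we may choose $a=\ell/k$. Using $s\log s-s+1\ge(\sqrt s-1)^2$ with $s=\ell/k^2$ then gives

$$e^{-k^2/2}|d_\ell(k)|\le\sqrt2\,\ell^{3/2}k^{-1}e^{-(\sqrt\ell-k)^2/2}.\tag{2.10}$$

### 2.4 Low orders

By (2.4), $v_{q,1}=e^{-k^2/\beta-\pi k(N-1)/L}z_1^q$. Hence

$$\lim V_1=\frac\rho\pi\int_0^\infty e^{-ak-2k^2/\beta}dk\sim\frac{\rho}{\pi a}=\frac{2\rho^2}\lambda .$$

To prove (1.3), let $f_{\mathbf q}(t)$ be the coefficient of $\prod z_j^{q_j}$ in $e^{t\mathcal A}\sum z_j^q$. For $b>b'$ the pair operator in (2.2) maps $z_1^bz_2^{b'}+z_1^{b'}z_2^b$ to

$$(b-b')\big(z_1^bz_2^{b'}+2z_1^{b-1}z_2^{b'+1}+\dots+2z_1^{b'+1}z_2^{b-1}+z_1^{b'}z_2^b\big).$$

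Therefore

$$-\frac{\dot f_{\mathbf q}}\delta=\Big(\frac1\beta\sum_jq_j^2+\frac12\sum_{j<l}|q_j-q_l|\Big)f_{\mathbf q}+\sum_{j<l}\sum_{s=1}^{\min(q_j,q_l)}(|q_j-q_l|+2s)f_{\mathbf q'},$$

where $\mathbf q'$ results from moving $s$ units from the smaller of $q_j,q_l$ to the other.

Suppose $\mathbf q$ has $\ell$ nonzero entries. The first bracket is at least $q(N-\ell)/2\ge q(N-q)/2$. The terms with $s=\min(q_j,q_l)$ have $\ell-1$ nonzero entries and total weight $(\ell-1)q$. The remaining terms have $\ell$ nonzero entries and total weight at most $\sum_{j<l}q_jq_l\le q^2/2$.

Let $K_\ell(t)$ be the maximum of $e^{akt/2}|f_{\mathbf q}(t)|$ over such $\mathbf q$. Its right derivative is at most $k^2K_\ell+(\ell-1)\delta qK_{\ell-1}$. Initially $K_1=1$ and the other $K_\ell$ vanish. By induction $K_\ell(t)\le(\delta qt)^{\ell-1}e^{k^2t}$, and so

$$S_\ell(k)\le\rho\,\frac{(ak^3)^{\ell-1}}{\ell!\,(\ell-1)!}\,e^{-ak/2},\qquad k\le a/4 .$$

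For $k>a/4$, use (2.4) with $n=\lfloor N/2\rfloor$ and apply the upper bound in (2.8) to the $n$-particle system. For $N$ large, $\binom N\ell\le3^\ell\binom n\ell$, whence $S_\ell(k)\le\rho\,\ell\,3^\ell e^{-ak/2}$. Integrating the two bounds gives

$$\pi^2\,\overline{\lim}\,V_\ell\le\frac{(3\ell-3)!}{\ell!\,(\ell-1)!}\Big(\frac8\lambda\Big)^{\ell-1}+\ell\,3^\ell e^{-\lambda/8}.$$

Since $e^{-\lambda/8}\le(\ell-1)!\,(8/\lambda)^{\ell-1}$ and $\rho^2/\lambda=1/4\pi^2$, this proves (1.3).

## 3 Correlations of high order

### 3.1 Sum rules

Let $y_1,\dots,y_m$ have p.d.f.

$$\frac1{Z_m}\prod_je^{-y_j^2/2}\prod_{j<l}|y_l-y_j|^{2\alpha},\qquad Z_m=(2\pi)^{m/2}\prod_{j=1}^m\frac{\Gamma(1+j\alpha)}{\Gamma(1+\alpha)},\tag{3.1}$$

the normalization being Mehta's integral [12]. Let $g$ be an independent standard normal variable. We will show that for $m=0,1,2,\dots$

$$\sum_{\ell\ge1}\frac{\Gamma(\ell+\alpha+\alpha m)}{\ell!}\,d_\ell(k)=\Gamma(1+\alpha)\,e^{k^2/2}\Big\langle\prod_{j=1}^m|k+g-y_j|^{2\alpha}\Big\rangle.\tag{3.2}$$

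The input is the $\beta\leftrightarrow4/\beta$ duality of Gaussian moments [17], which we rederive in our normalization. In terms of $p_s=\sum_jX_j^s$, with $p_0=n$ and $\partial_s=\partial/\partial p_s$, the generator on the line is

$$\mathcal G_\alpha=\frac\alpha2\sum_{s,s'\ge1}ss'p_{s+s'-2}\partial_s\partial_{s'}+\sum_{s\ge2}\frac s2\Big((\alpha-1)(s-1)p_{s-2}+\sum_{i=0}^{s-2}p_ip_{s-2-i}\Big)\partial_s.\tag{3.3}$$

For a start at the origin, a homogeneous polynomial $f$ of degree $2j$ in the power sums has mean $t^j\mathcal G_\alpha^jf/j!$ at time $t$. This is a polynomial in $n$ of degree at most $2j$, and it vanishes at $n=0$ if $j\ge1$. Write $M_{2j}(n)$ for the mean of $p_{2j}$ at $t=1$, with $M_0(n)=n$.

The substitution $p_s=-\alpha\tilde p_s$, made for all $s\ge0$, turns $\mathcal G_\alpha$ into $-\alpha\mathcal G_{1/\alpha}$. The process with generator $\mathcal G_{1/\alpha}$ has the law (3.1) at time $\alpha$. With $\nu=\alpha(m+1)$ we therefore have $M_{2j}(-\nu)=-\alpha(-1)^j\langle\sum_{i=1}^{m+1}y_i^{2j}\rangle$, the average being for $m+1$ variables. Consequently

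$$\sum_{\ell\ge1}\binom{-\nu}\ell(-1)^{\ell-1}d_\ell(k)=\sum_{j\ge0}\frac{(-k^2)^j}{(2j)!}M_{2j}(-\nu)=-\alpha\Big\langle\sum_{i=1}^{m+1}e^{ky_i}\Big\rangle.\tag{3.4}$$

The first equality comes from Newton's formula $M_{2j}(-\nu)=\sum_{\ell\le2j+1}\binom{-\nu}\ell\Delta^\ell M_{2j}(0)$ and an interchange of sums. The double series converges absolutely, because $|\binom{-\nu}\ell|\le(1+\nu)^\ell$ and, by (A.1), $|\Delta^\ell M_{2j}(0)|\le(C(j+1))^{j+1}$.

On the right of (3.4), single out $y_{m+1}$ and complete the square. The average becomes

$$(m+1)\frac{\Gamma(1+\alpha)}{\Gamma(1+\nu)}\,e^{k^2/2}\Big\langle\prod_{j=1}^m|k+g-y_j|^{2\alpha}\Big\rangle .$$

Multiplying (3.4) by $-\Gamma(\nu)$ now gives (3.2).

### 3.2 Inversion of the sum rules

Define

$$Q(\mu,k)=e^{-\mu-k^2/2}\sum_{\ell\ge1}d_\ell(k)\frac{\mu^\ell}{\ell!}.\tag{3.5}$$

As in Ramanujan's master theorem, (3.2) gives the Mellin transform of $Q$ along an arithmetic progression. We will deduce that for each fixed $A$, as $k\to\infty$,

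$$Q\big((k+w)^2,k\big)\sim\frac{\Gamma(1+\alpha)}{2\sqrt\pi}\,k^{1-2\alpha}e^{-w^2}\qquad\text{uniformly for }|w|\le A\sqrt{\log k}.\tag{3.6}$$

No positivity of the $d_\ell$ is assumed. The bound (2.10) takes its place.

Put $T=\log k$. In the strip $|\operatorname{Re}\xi|\le10T$ consider the analytic function

$$\Phi(\xi)=\frac{e^{-k^2/2}}{\Gamma(1+\alpha)}\sum_{k^2/2\le\ell\le2k^2}\frac{\Gamma(\ell+\alpha+k\xi)}{\ell!\;k^{2k\xi}}\,d_\ell(k).$$

**Growth.** For real $\xi$ in the strip and $\ell$ in the range of summation, Stirling's formula gives

$$\log\frac{\Gamma(\ell+\alpha+k\xi)}{\Gamma(\ell+\alpha)k^{2k\xi}}=k\xi\log\frac\ell{k^2}+O(1+\xi^2)\le3|\xi|\,|\sqrt\ell-k|+C(1+\xi^2).$$

By (2.10) the moduli of the terms of $\Phi$ then sum to at most $k^Ce^{C\xi^2}$. For complex $\xi$ use

$$|\Gamma(b+is)|^2=\Gamma(b)^2\prod_{j\ge0}\big(1+s^2/(b+j)^2\big)^{-1},$$

where $b\le3k^2$, and keep only the factors with $j\le k^2$. This yields

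$$|\Phi(\xi_1+i\xi_2)|\le k^Ce^{C\xi_1^2}\big(1+\xi_2^2/16k^2\big)^{-k^2/2}.\tag{3.7}$$

**Values on a grid.** Let $\xi=\alpha m/k\le T$ with $m$ a nonnegative integer. Outside the range of summation, $(\sqrt\ell-k)^2\ge c(\ell+k^2)$. Also, for all $\ell$,

$$\frac{\Gamma(\ell+\alpha+k\xi)}{\Gamma(\ell+\alpha)k^{2k\xi}}\le\Big(\frac{\ell+\alpha+k\xi}{k^2}\Big)^{k\xi}\le e^{CT(\ell+k^2)/k}.$$

So by (2.10), extending the sum in $\Phi(\xi)$ to all $\ell$ changes it by $O(e^{-ck^2})$, after which (3.2) applies.

In the Appendix we construct a polynomial $P_k$, with $P_k\to1$ uniformly on the disc $|\xi|\le10T$, such that at these grid points

$$\Big\langle\prod_{j=1}^m\Big|1+\frac{g-y_j}k\Big|^{2\alpha}\Big\rangle=e^{\xi^2}P_k(\xi)+O(e^{-cT^4}).\tag{3.8}$$

Hence $E(\xi)=\Phi(\xi)-e^{\xi^2}P_k(\xi)$ is $O(e^{-cT^4})$ on the grid. By (3.7) it is at most $e^{CT^2}$ on the disc $|\xi|\le10T$.

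**Interpolation.** Let $n=\lceil T^3\rceil$, and let $\sigma$ be the largest multiple of $\alpha/k$ not exceeding $T/n$. For large $k$ we have $\sigma\ge T/2n$. Interpolate $E$ at the grid points $0,\sigma,\dots,n\sigma$. For $|\xi|\le T$ the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{j=0}^n\frac{(2T/\sigma)^n}{j!\,(n-j)!}\le(8e)^n .$$

Hermite's contour integral for the remainder, taken over the circle of radius $10T$, is at most $2(2/9)^{n+1}e^{CT^2}$. Therefore

$$\Phi(\xi)=e^{\xi^2}(1+o(1))+O(e^{-cT^3})\qquad\text{uniformly for }|\xi|\le T.\tag{3.9}$$

**Mellin inversion.** Let $\mu=(k+w)^2$ and $\xi_0=k\log(1+w/k)$, so that $\xi_0^2=w^2+o(1)$. By (2.10), the terms of (3.5) with $\ell\notin[k^2/2,2k^2]$ total $O(e^{-ck^2})$. In the other terms insert

$$e^{-\mu}\mu^{\ell+\alpha}=\frac1{2\pi i}\int\Gamma(\ell+\alpha+s)\mu^{-s}ds,$$

with the integral taken along $\operatorname{Re}s=k\xi_0$. This gives

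$$Q(\mu,k)=\Gamma(1+\alpha)\frac{k\mu^{-\alpha}}{2\pi i}\int_{\operatorname{Re}\xi=\xi_0}\Phi(\xi)e^{-2\xi_0\xi}d\xi+O(e^{-ck^2}).$$

By (3.7), the part with $|\operatorname{Im}\xi|>T/2$ is smaller than every power of $k$. So is the contribution of the last term of (3.9) to the remaining part. Both are negligible, since $e^{-w^2}\ge k^{-A^2}$. On the contour $e^{\xi^2-2\xi_0\xi}=e^{-\xi_0^2-(\operatorname{Im}\xi)^2}$, and the Gaussian integral gives (3.6).

### 3.3 Orders near $\lambda$

Let $\Lambda=\{\ell:|\ell-a^2|\le a^{4/3}\}$, and let $k=a+w$ with $w$ bounded. Put $b=(ak^3)^{1/2}$, so that

$$\sum_{\ell\ge1}\frac{(ak^3)^\ell}{\ell!\,(\ell-1)!}=bI_1(2b),$$

where $I_1$ is the modified Bessel function. From (2.9) and the Cauchy–Schwarz inequality,

$$\underline{\lim}\sum_{\ell\in\Lambda}S_\ell(k)\ \ge\ \frac{k\,e^{-ak}}{2\pi\,bI_1(2b)}\Big(\sum_{\ell\in\Lambda}d_\ell(k)\frac{(ak)^\ell}{\ell!}\Big)^2.\tag{3.10}$$

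By (2.10) the last sum equals $e^{ak+k^2/2}\big(Q(ak,k)+O(e^{-ca^{2/3}})\big)$. As $a\to\infty$,

$$\sqrt{ak}-k\to-\frac w2,\qquad bI_1(2b)\sim\frac{a\,e^{2b}}{2\sqrt\pi},\qquad k^2+ak-2b\to\frac{w^2}4 .$$

Hence, by (3.6), the right side of (3.10) is asymptotic to

$$\sqrt\pi\,\rho^2\,\Gamma(1+\alpha)^2a^{-4\alpha}e^{-w^2/4},$$

uniformly for bounded $w$. Apply Fatou's lemma to (2.3) on $|w|\le A$. Then let $a\to\infty$, and finally $A\to\infty$. Since $\int e^{-w^2/4}dw=2\sqrt\pi$, this gives (1.4) and completes the proof of Theorem 1.

### 3.4 Correlation with the phase

The mean of $z^s(r-\bar z)/(1-r\bar z)$ over the unit circle is $r$ for $s=0$. It is $r(1-r^{-2})r^s$ for $s\ge1$, and zero for $s<0$. Thus $\langle U\rangle=r^N=e^{-a^2/2}$ and $\langle\bar u_qU\rangle=0$, while

$$\langle u_qU\rangle=e^{-a^2/2-ak/2}\sum_{\ell\ge1}\binom N\ell(1-r^{-2})^\ell\,v_{q,\ell}(1,\dots,1).$$

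Put $\lambda_N=N(r^{-2}-1)$, which tends to $a^2$. By (2.8) the $\ell$th term of the sum has modulus at most $\sqrt2\,\lambda_N^\ell(k/a)^{(\ell-1)/2}/(\ell-1)!$. These bounds add up to $\sqrt2\lambda_Ne^{\lambda_N\sqrt{k/a}}$, so dominated convergence applies in both $\ell$ and $k$. Using (2.7) we obtain the exact formula

$$\lim\langle\hat\rho(x)U\rangle=\rho e^{-a^2/2}-\frac1{2\pi}\int_0^\infty e^{-ikx}e^{(k-a)^2/2}Q(a^2,k)\,dk.\tag{3.11}$$

The same bounds show that the integrand has modulus at most $\sqrt2\,a^2e^{-a(\sqrt k-\sqrt a)^2/2}$. The range $|k-a|>A\sqrt{\log a}$ therefore contributes $O(a^{2-cA^2})$, which is negligible for large $A$.

On the remaining range, (3.6) shows that the integrand is

$$\frac{\Gamma(1+\alpha)}{2\sqrt\pi}\,a^{1-2\alpha}e^{-ikx}e^{-(k-a)^2/2}(1+o(1)),$$

with $o(1)$ uniform in $k$ and independent of $x$. Integrating and restoring $\tau$ proves Theorem 2.

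## 4 Discussion

### 4.1 $\beta=2$

At this coupling the whole variance can be computed. We use three standard facts about the Schur polynomials $s_{(q-j,1^j)}$ [18], [12]:

- $\sum_iz_i^q=\sum_j(-1)^js_{(q-j,1^j)}$.
- $s_{(q-j,1^j)}$ is an eigenfunction of $\mathcal A$ with eigenvalue $-\delta q(N+q-1-2j)/2$.
- Each monomial of degree $q$ containing exactly $\ell$ variables occurs in it with coefficient $\binom{\ell-1}j$.

Every coefficient of $v_{q,\ell}$ is therefore $e^{-\delta q(N+q-1)/2}(1-e^{\delta q})^{\ell-1}$, and

$$\lim S_\ell(k)=\rho\,e^{-ak-k^2}\frac{(ak^3)^{\ell-1}}{\ell!\,(\ell-1)!}.\tag{4.1}$$

For finite $N$, $S_\ell(k)$ is at most $e^{2ak}$ times (4.1). We may thus sum and integrate to get

$$\lim\operatorname{Var}\hat\rho(x)=\frac\rho\pi\int_0^\infty e^{-ak-k^2}\frac{I_1(2b)}b\,dk,\qquad b=(ak^3)^{1/2}.\tag{4.2}$$

A Bessel term of this form also appears in the equal time form factor of [6].

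The integrand is at most $Ce^{-k(\sqrt k-\sqrt a)^2}(1+b)^{-3/2}$. After rescaling $k$ by $a$, dominated convergence shows that the range $k\le a/2$ contributes $(2+o(1))\rho^2/\lambda$. By Laplace's method the range $k>a/2$ contributes $(2+o(1))\rho^2/\lambda^2$. Hence the variance is asymptotic to $\lim V_1$. The orders $\ell\in\Lambda$ are exponentially small in (4.1) when $k\le a/2$, so (1.4) is an asymptotic equality at $\beta=2$.

### 4.2 Noise sensitivity

A term of order $\ell$ is unchanged by resampling with probability $(1-\epsilon)^\ell$. Otherwise its conditional mean is zero. With $c_0=1/2C_0$ it follows that

$$\mathcal C_\epsilon=\frac{\sum_\ell(1-\epsilon)^\ell V_\ell}{\sum_\ell V_\ell}\le\frac{\sum_{\ell\le c_0\lambda}V_\ell}{\sum_{\ell\le c_0\lambda}V_\ell+\sum_{\ell\in\Lambda}V_\ell}+e^{-c_0\epsilon\lambda}.$$

By (1.3) the orders $2\le\ell\le c_0\lambda$ total $O(\rho^2/\lambda^2)$. Theorem 1 then gives

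$$\overline{\lim}\,\mathcal C_\epsilon\le\frac{1+o(1)}{1+\Gamma(1+2/\beta)^2\lambda^{1-4/\beta}}+e^{-c_0\epsilon\lambda}.\tag{4.3}$$

This proves the Corollary for $\beta\ge4$. The case $\beta=2$ follows from Section 4.1.

The location of the revival can be read off from (1.5). Each factor of $U$ has modulus one and mean $r$. The Hoeffding weights of $U$ are thus binomial, and in the thermodynamic limit they are Poisson with mean $\lambda$.

We expect (1.4) to be an asymptotic equality for all $\beta$, and the variance to be asymptotic to

$$2\rho^2\big(\lambda^{-1}+\Gamma(1+2/\beta)^2\lambda^{-4/\beta}\big).$$

This would give noise stability throughout $\beta<4$. We have proved the necessary upper bound only at $\beta=2$.

## Appendix

Here we construct $P_k$ and prove (3.8). Under (3.1), $\sum y_j$ is normal with variance $m$, and $\sum y_j^2$ is $\chi^2$ with $m+\alpha m(m-1)$ degrees of freedom. Moreover the $y_j$ are the eigenvalues of a tridiagonal matrix with standard normal diagonal entries and off-diagonal entries $\chi_{2\alpha i}/\sqrt2$, $i<m$ [19]. Gershgorin's theorem therefore gives, at any fixed coupling,

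$$\big\|\max_j|y_j|\big\|_{L^p}\le C\sqrt{m+p},\qquad p\ge1.\tag{A.1}$$

Put $\eta_j=g-y_j$ and $\eta^*=\max|\eta_j|$, and define

$$F(\zeta)=e^{-\alpha^2m^2\zeta^2}\prod_{j=1}^m(1+\eta_j\zeta)^{2\alpha}=\sum_{i\ge0}F_i\zeta^i,\qquad\gamma_i(m)=\langle F_i\rangle .$$

Each $F_i$ is a polynomial in $m$, $g$ and the power sums of the $y_j$. By the remark after (3.3), $\gamma_i$ agrees with a polynomial on the integers $m\ge0$. Also $\gamma_0=1$. On the circle $|\zeta|^{-1}=2(m+1)(1+\eta^*)$ we have $|F|\le C$. Cauchy's estimate and (A.1) thus give

$$\|F_i\|_{L^2}\le(C(m+i))^{2i},\qquad i\ge1.\tag{A.2}$$

**The degree of $\gamma_i$ is at most $5i/6$.** Put $\kappa=2\alpha m\zeta$. As formal power series, $F=e^{\kappa g-\kappa^2/2}e^Y$, where

$$Y=-2\alpha\zeta\sum_jy_j-\alpha\zeta^2\Big(\sum_j\eta_j^2-\alpha m^2\Big)-2\alpha\sum_{s\ge3}\frac{(-\zeta)^s}s\sum_j\eta_j^s .$$

In the average over $g$, the factor $e^{\kappa g-\kappa^2/2}$ simply replaces $g$ by $g+\kappa$ in $Y$. Make this replacement, set $\zeta=m^{-5/6}\omega$, and let $m\to\infty$. Coefficient by coefficient in $\omega$, and in every $L^p$,

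$$\sum y_j=O(m^{1/2}),\qquad\sum(\eta_j+\kappa)^2-\alpha m^2=O(m^{4/3}),\qquad\sum(\eta_j+\kappa)^s=O(m^{1+s/2}).$$

Since $1+s/2\le5s/6$ for $s\ge3$, each coefficient of $Y$ stays bounded in every $L^p$. So does each coefficient of $e^Y$. Hence $\gamma_i(m)=O(m^{5i/6})$, as claimed.

**The polynomial.** Apply Newton's formula at the integers $0,\dots,\lfloor5i/6\rfloor$, using (A.2) and $|\binom ms|\le(1+|m|)^s$. For all complex $m$ and $i\ge1$ this gives

$$|\gamma_i(m)|\le(Ci)^{2i}(1+|m|)^{5i/6}.$$

With $J=\lceil T^4\rceil$ define

$$P_k(\xi)=\sum_{i=0}^J\gamma_i(k\xi/\alpha)\,k^{-i}.$$

For $|\xi|\le10T$ the $i$th term is at most $(CJ^2T^{5/6}k^{-1/6})^i$. So $P_k\to1$ uniformly on this disc.

**The remainder.** Let $m$ be an integer with $0\le\xi=\alpha m/k\le T$. The inequality $|1+z|\le e^{\operatorname{Re}z+|z|^2/2}$ shows that for $|\zeta|\le2/k$

$$\big|e^{-\alpha^2m^2\zeta^2}\big|\prod_j|1+\eta_j\zeta|^{2\alpha}\le H:=\exp\Big(4\xi^2+\frac{4\alpha}k\Big|\sum\eta_j\Big|+\frac{4\alpha}{k^2}\sum\eta_j^2\Big).$$

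Now $\sum\eta_j$ is normal with variance $m^2+m$, and $\sum\eta_j^2\le2mg^2+2\sum y_j^2$. The normal and $\chi^2$ moment generating functions give $\|H\|_{L^2}\le e^{CT^2}$.

On the event $\eta^*\le k/4$, the function $F$ is analytic for $|\zeta|\le2/k$, and $F(1/k)=e^{-\xi^2}\prod|1+\eta_j/k|^{2\alpha}$. Cauchy's estimate gives

$$\Big|F(1/k)-\sum_{i\le J}F_ik^{-i}\Big|\le2^{-J}H .$$

By (A.1), with $p$ a small multiple of $k^2$, the complementary event has probability at most $e^{-ck^2}$. By the Cauchy–Schwarz inequality and (A.2), it contributes at most $e^{-ck^2/2}(e^{CT^2}+k^{3J})$ to the difference of the averages. Multiplying by $e^{\xi^2}\le e^{T^2}$ gives (3.8).
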